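# A Maximum-Principle Proof of Finite-time Stability for Bearing-only Circular Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Zhao, Lin, Peng, Chen and Lee on angle-constrained circular formations. Each vehicle moves along the bisector of the angle formed by its two neighbors and uses only the sign of its angle error. Suppose that no target angle is $0$ or $\pi$ and that the vehicles start at distinct points. The theorem says that sufficiently small angle errors stay small and vanish in finite time, before any collision. How small they must be depends on the target angles and the initial geometry. We follow the headings of the edges instead of the angles between them. The closed loop then becomes a scalar consensus equation on a ring, and one telescoping sum shows that the largest and smallest heading errors meet in finite time. The proof covers all Filippov solutions and needs no eigenvalue estimate or set-valued Lie derivative. It also gives explicit bounds on the admissible initial errors and the convergence time.

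**Index Terms.** Bearing-only measurement; circular formation; finite-time stability; maximum principle; sign consensus.

## I. Introduction

A vehicle equipped with a camera can tell in which direction its neighbors lie, but not how far away they are. The angle between two such directions does not depend on the vehicle's coordinate frame. Angles are therefore natural constraints for a formation of these vehicles, and moving along a bisector is a natural way to correct an angle.

Basiri, Bishop and Jensfelt [2] used this idea to stabilize triangles. Zhao, Lin, Peng, Chen and Lee extended it to rings of any size, first with continuous control laws [3] and then with a law that uses only the sign of each angle error [1]. Other sensing graphs are treated in [4]. The main result of [1] is that the sign law is locally finite-time stable when no target angle is $0$ or $\pi$ and no two vehicles coincide initially.

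The proof in [1] writes the error dynamics as $\dot\varepsilon=-A\,\mathrm{sgn}(\varepsilon)$ and shows that the state-dependent matrix $A$ is positive semi-definite. It then computes the set-valued Lie derivative of $\|\varepsilon\|_1$ and bounds it using an incidence matrix. An eigenvalue inequality from [3] makes the bound strictly negative, and two theorems of nonsmooth stability theory finish the argument. We know of no proof by a different route.

In this paper, we prove the same theorem from one scalar identity. Let $\psi_i$ be the heading error of edge $i$ and $\ell_i$ its length. Then
$$\ell_i\dot\psi_i=v_{i+1}-v_i .$$
Near the target, whenever $\psi_i\neq\psi_{i-1}$, the number $v_i$ has the sign of $\psi_i-\psi_{i-1}$ and is bounded away from zero. Adding these equations over a block of edges with the largest heading error cancels everything except the two end terms. Both of them push the maximum down. The minimum is pushed up in the same way, so the two meet in finite time.

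Several ingredients are borrowed. The use of the angle sum, and the plan of converging before a collision can occur, come from [1], [3]. The differences $v_{i+1}-v_i$ also occur there, inside a quadratic form. Sign consensus is studied in [5]–[8], and the range $\max-\min$ is the Lyapunov function in [7], [8], the latter of which tracks the joint motion of the maximal agents. Our block sum is a discrete form of the fact that a maximal plateau of the one-dimensional total variation flow descends at speed $2/\text{length}$ [9]. Tangent angles are a classical variable for curve evolution [10], and lifted edge coordinates appear in [11] for trees and a different control law. Our contribution is the reduction of the closed loop of [1] to this setting, and the resulting proof. The only outside result used, beyond elementary analysis, is the existence of Filippov solutions.

Section II fixes notation. Section III states the problem and derives the heading dynamics. Section IV proves the theorem and describes the motion of the vehicles. Section V works out an example, and Section VI concludes.

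## II. Notations and Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values. The counterclockwise rotation of the plane by $\alpha$ is $R(\alpha)$, and $g^\perp=R(\pi/2)g$. Indices are read modulo $n$, and $\mathrm{sgn}(0)=0$.

### B. Lipschitz Functions of Time

A locally Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative. The maximum and minimum of finitely many such functions are again locally Lipschitz. If $f\ge h$, and both functions are differentiable at an interior point $t$, then
$$f(t)=h(t)\quad\Longrightarrow\quad \dot f(t)=\dot h(t),\tag{1}$$
because $f-h$ has a minimum at $t$.

## III. Problem Statement

### A. Angle-constrained Circular Formation

Let $z_1,\dots,z_n\in\mathbb R^2$, $n\ge3$, be the positions of the vehicles. Put
$$e_i=z_{i+1}-z_i,\qquad \ell_i=\|e_i\|,\qquad g_i=e_i/\ell_i,\qquad L=\sum_{i=1}^n\ell_i .$$
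The angle $\theta_i\in[0,2\pi)$ at vehicle $i$ is defined by
$$g_i=-R(\theta_i)\,g_{i-1}.\tag{2}$$
Given target angles $\theta_i^*\in[0,2\pi)$, define the errors
$$\varepsilon_i=\cos\theta_i-\cos\theta_i^*,\qquad \delta_i=\theta_i-\theta_i^* .$$

**Assumption 1.** No target angle equals $0$ or $\pi$.

Let $\rho\in(0,\pi/2]$ be the smallest distance from a target angle to $\pi\mathbb Z$, and let $b=\sin(\rho/2)>0$.

### B. Control Law

The control law of [1] is
$$\dot z_i=\mathrm{sgn}(\varepsilon_i)(g_i-g_{i-1}).\tag{3}$$
By a *solution* we mean a locally absolutely continuous curve $z:[0,\tau)\to\mathbb R^{2n}$, with all $\ell_i>0$ and with $\tau\le\infty$ maximal, such that for almost every $t$
$$\dot z_i=s_i(g_i-g_{i-1}),\qquad |s_i|\le1,\qquad s_i=\mathrm{sgn}(\varepsilon_i)\ \text{ if }\varepsilon_i\ne0.\tag{4}$$
The set of velocities allowed by (4) is convex, compact and upper semicontinuous in $z$. Hence every Filippov solution of (3) satisfies (4). Differentiating $\varepsilon$ along (4) gives the differential inclusion studied in [1].

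Suppose the vehicles start at distinct points, and put
$$d=\min_{i\ne j}\|z_i(0)-z_j(0)\|,\qquad L_0=L(0),\qquad T^*=d/4 .$$
No speed exceeds $2$, so each distance changes by less than $d$ before time $T^*$. Since $d\le\ell_i(0)$ for every $i$,
$$\text{for } t<T^*,\ \text{no two vehicles collide and } L(t)\le 2L_0.\tag{5}$$
If a vector field is bounded and measurable on an open set, a Filippov solution starts from every point of that set [12, §7]. Thus solutions exist. By (5) they can be continued up to $T^*$, so $\tau\ge T^*$.

### C. Heading Dynamics

Along a solution, write $g_i=(\cos\phi_i,\sin\phi_i)$ with $\phi_i$ continuous, and hence locally Lipschitz. Define the *heading errors*
$$\psi_i(t)=\phi_i(t)-\phi_i(0)+\sum_{k=1}^{i}\delta_k(0),\qquad i=1,\dots,n.\tag{6}$$

**Lemma 1.** *Suppose $\sum_i\delta_i(0)=0$, and let $v_i=-s_i\sin\theta_i$. Then, for every $i$,*
$$\theta_i\equiv\theta_i^*+\psi_i-\psi_{i-1}\pmod{2\pi}\quad\text{for all }t,\tag{7}$$
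$$\ell_i\dot\psi_i=v_{i+1}-v_i\quad\text{for almost all }t.\tag{8}$$

*Proof.* By (2), $\theta_i\equiv\phi_i-\phi_{i-1}+\pi$, so the two sides of (7) have the same increments modulo $2\pi$. They agree at $t=0$ by (6), where the case $i=1$ uses $\sum_k\delta_k(0)=0$.

Also by (2), $(g_i^\perp)^{\mathrm T}g_{i-1}=\sin\theta_i$ and $(g_i^\perp)^{\mathrm T}g_{i+1}=-\sin\theta_{i+1}$. Differentiating $e_i=\ell_ig_i$ and using (4) gives
$$\ell_i\dot\phi_i=(g_i^\perp)^{\mathrm T}(\dot z_{i+1}-\dot z_i)=-s_{i+1}\sin\theta_{i+1}+s_i\sin\theta_i ,$$
which is (8). ∎

## IV. Analysis of Formation Stability and Behavior

We first show that the range of the heading errors shrinks at a definite rate, and then compare this rate with $T^*$.

### A. Lyapunov Function

Let
$$M=\max_i\psi_i,\qquad m=\min_i\psi_i,\qquad V=M-m .$$

**Lemma 2.** *Suppose Assumption 1 holds and $\sum_i\delta_i(0)=0$. If $V(t)<\rho/2$, then $|\delta_i(t)|\le V(t)$ for all $i$. At almost every $t$ with $0<V(t)<\rho/2$,*
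$$\dot M\le-2b/L,\qquad \dot m\ge 2b/L .$$

*Proof.* Let $V<\rho/2$. The right side of (7) then lies in $(0,2\pi)$, so $\delta_i=\psi_i-\psi_{i-1}$ and $|\delta_i|\le V$. Consequently $|\sin\theta_i|\ge b$, and $\theta_i$ lies in the same interval $(0,\pi)$ or $(\pi,2\pi)$ as $\theta_i^*$. On that interval the cosine is strictly monotone, with derivative $-\sin$. Hence $\delta_i\ne0$ gives $s_i=-\mathrm{sgn}(\sin\theta_i)\,\mathrm{sgn}(\delta_i)$, that is, $v_i=|\sin\theta_i|\,\mathrm{sgn}(\delta_i)$. Therefore
$$\psi_i>\psi_{i-1}\ \Rightarrow\ v_i\ge b,\qquad\quad \psi_i<\psi_{i-1}\ \Rightarrow\ v_i\le-b.\tag{9}$$

Now take a time $t>0$ at which (4) and (8) hold, $M$ and $m$ are differentiable, and $0<V<\rho/2$. The $\psi_i$ are not all equal, so there is a block of cyclically consecutive indices $p,\dots,q$ with
$$\psi_{p-1}<\psi_p=\dots=\psi_q=M>\psi_{q+1}.$$
By (1), $\dot\psi_i=\dot M$ throughout the block. Summing (8) over the block and applying (9) yields
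$$\dot M\sum_{i=p}^{q}\ell_i=v_{q+1}-v_p\le-2b .$$
Hence $\dot M\le-2b/L$. For a block of minima the signs of $v_p$ and $v_{q+1}$ are reversed, and the same sum gives $\dot m\ge2b/L$. ∎

### B. Main Convergence Result

In [1], the initial angles are taken to be close to the target angles and to have the same sum. The next lemma shows that smallness of $\varepsilon(0)$ alone is enough. Note that replacing $\theta_i^*$ by $2\pi-\theta_i^*$ changes neither $\varepsilon$, nor the control law, nor $\rho$.

**Lemma 3.** *For every $\eta>0$ there is $r>0$, depending only on $\eta$ and the target angles, with the following property. If $\|\varepsilon(0)\|_1<r$, then after such replacements $\|\delta(0)\|_1<\eta$ and $\sum_i\delta_i(0)=0$.*

*Proof.* Make the replacements so that $\theta_i(0)$ and $\theta_i^*$ lie both in $[0,\pi]$ or both in $[\pi,2\pi]$. Then
$$|\delta_i(0)|=\left|\arccos\big(\cos\theta_i^*+\varepsilon_i(0)\big)-\arccos(\cos\theta_i^*)\right|,$$
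which tends to $0$ with $\varepsilon_i(0)$. Applying (2) once around the ring gives $\sum_i\theta_i(0)\in\pi\mathbb Z$. So $\sum_i\delta_i(0)$ lies in one of the finitely many sets $\pi\mathbb Z\pm\theta_1^*\pm\dots\pm\theta_n^*$. The nonzero elements of these sets are bounded away from $0$, so the sum vanishes once it is small enough. ∎

We can now prove [1, Theorem 1], together with explicit constants.

**Theorem 1.** *Suppose Assumption 1 holds and the vehicles start at distinct points. Then $\varepsilon=0$ is locally finite-time stable, and it is reached before any collision. More precisely:*

*(i) For every $\eta>0$ there is $r>0$, depending only on $\eta$, the target angles and $d/L_0$, with the following property. If $\|\varepsilon(0)\|_1<r$, then every solution satisfies $\max_i|\varepsilon_i|<\eta$ on $[0,\tau)$, and $\varepsilon=0$ on $[t_f,\tau)$ for some $t_f<T^*$.*

*(ii) If $\sum_i\delta_i(0)=0$ and $\|\delta(0)\|_1<bd/L_0$, then every solution satisfies $\max_i|\delta_i|\le\frac12\|\delta(0)\|_1$ on $[0,\tau)$, and $\delta=0$ on $[t_f,\tau)$, where*
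$$t_f=\frac{L_0\,\|\delta(0)\|_1}{4b}<T^* .$$

*Proof.* We begin with (ii). By (6), $V(0)$ is the absolute value of a sum of consecutive $\delta_k(0)$. Since all the $\delta_k(0)$ add up to zero,
$$V(0)\le\tfrac12\|\delta(0)\|_1<b\le\rho/2 .$$
As long as $V<\rho/2$ we have $\dot V\le0$ almost everywhere, by Lemma 2 where $V>0$ and by (1) where $V=0$. Hence $V$ never reaches $\rho/2$ and is nonincreasing on $[0,\tau)$. In particular, $|\delta_i|\le V\le\frac12\|\delta(0)\|_1$.

The hypothesis gives $t_f<d/4=T^*$. If $V(t_f)$ were positive, then Lemma 2 and (5) would give $\dot V\le-2b/L_0$ almost everywhere on $[0,t_f]$. It would follow that
$$V(t_f)\le\tfrac12\|\delta(0)\|_1-2b\,t_f/L_0=0,$$
a contradiction. So $V=0$, and hence $\delta=0$, on $[t_f,\tau)$.

For (i), apply Lemma 3 with $\min\{\eta,\,bd/L_0\}$ in place of $\eta$. Then use (ii) and $|\varepsilon_i|\le|\delta_i|$. ∎

**Remark 1.** The neighborhood in [1] also depends on the initial geometry. There the convergence time is bounded in terms of the perimeter and is required to be less than the same $T^*$.

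### C. Formation Behavior

Assume the hypotheses of Theorem 1(ii), and let $t_0\le t_f$ be the first time at which $\varepsilon=0$.

First, each vehicle travels at most $2t_f<d/2$ up to time $t_0$.

Second, Lemma 2 keeps every $\psi_i$ in $[m(0),M(0)]$ on $[0,t_0]$. So no edge turns by more than $\frac12\|\delta(0)\|_1$ from its initial heading.

Third, $\varepsilon$ stays zero after $t_0$. The only continuation that obeys (3) literally, with $\mathrm{sgn}(0)=0$, is therefore the one at rest. It exists for all time and is free of collisions, which is the behavior described in [1].

## V. An Example

Let $n=4$, with all target angles equal to $\pi/2$. Start from the rhombus $z_1=-z_3=(x,0)$, $z_4=-z_2=(0,y)$, where $x>y>0$. Denote its side by $\ell$ and its acute angle by $\pi/2-\alpha$. Until $x=y$, the law (3) reads
$$\dot x=-2x/\ell,\qquad \dot y=2y/\ell .$$
Since $y/x=\tan(\pi/4-\alpha/2)$, this gives $\dot\alpha=-4\cos\alpha/\ell$. As $\alpha(0)\to0$, the convergence time is asymptotic to $\ell(0)\alpha(0)/4=L_0\|\delta(0)\|_1/64$. The bound in Theorem 1(ii) thus has the correct order in the perimeter and the initial error.

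The square also shows why the convention $\mathrm{sgn}(0)=0$ is needed after convergence. Tilting its sides slightly produces any small $\delta$ with zero sum. So each of the four sign vectors with three entries $+1$ and one entry $-1$ equals $\mathrm{sgn}(\varepsilon)$ on open sets arbitrarily near the square. Their average is $(\frac12,\frac12,\frac12,\frac12)$, and hence $\dot z_i=\frac12(g_i-g_{i-1})$ defines a Filippov solution. Along it $\varepsilon$ remains zero, as Theorem 1 asserts, but the side shrinks at unit rate until the vehicles meet. Collision avoidance for all time therefore cannot hold for every Filippov solution.

## VI. Conclusions

In terms of edge headings, the bisector sign law is a consensus equation on a ring near any target with no angle equal to $0$ or $\pi$. Summing this equation over a block of extreme headings proves the local finite-time stability theorem of [1], with explicit constants. The result remains local, and the argument does not cover initial angles that must cross $0$ or $\pi$ to reach their targets.

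## References

[1] S. Zhao, F. Lin, K. Peng, B. M. Chen and T. H. Lee, "Finite-time stabilization of circular formations using bearing-only measurements," arXiv:1303.2409, 2013. A journal version appeared in *Int. J. Control*, vol. 87, 2014. Our comparisons refer to the arXiv text.

[2] M. Basiri, A. N. Bishop and P. Jensfelt, "Distributed control of triangular formations with angle-only constraints," *Systems & Control Letters*, vol. 59, pp. 147–154, 2010.

[3] S. Zhao, F. Lin, K. Peng, B. M. Chen and T. H. Lee, "Distributed control of angle-constrained cyclic formations using bearing-only measurements," *Systems & Control Letters*, vol. 63, pp. 12–24, 2014. Preprint arXiv:1210.7410.

[4] L. Chen, M. Cao and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542, 2019.

[5] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, pp. 1993–2000, 2006.

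[6] G. Chen, F. L. Lewis and L. Xie, "Finite-time distributed consensus via binary control protocols," *Automatica*, vol. 47, pp. 1962–1968, 2011.

[7] M. Doostmohammadian, "Single-bit consensus with finite-time convergence: Theory and applications," arXiv:2001.00141, 2020.

[8] M. Li, H. Wang and D. Li, "From control to opinion dynamics: Signum consensus protocol on arbitrary weighted directed graphs," arXiv:2509.06080, 2025.

[9] M. Bonforte and A. Figalli, "Total variation flow and sign fast diffusion in one dimension," arXiv:1107.2153, 2011.

[10] M. Gage and R. S. Hamilton, "The heat equation shrinking convex plane curves," *J. Differential Geometry*, vol. 23, pp. 69–96, 1986.

[11] "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932, 2026.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
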